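# Minimal Mode Sets for Attack-resilient Estimation of Linear Gaussian Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack-resilient estimators often run one filter for each hypothesis, or mode, about the attack locations. Kim, Guo, Zhu and Liu shrink this bank by retaining only the maximal observable modes. We ask how many filters are needed if, for every true mode, one of them must come within a factor $\kappa>1$ of the mean square error of the true mode's filter. We treat linear Gaussian systems with constant input and output matrices, independent stationary sensor noises and fixed attack locations. The worst-case number is determined up to a polynomial factor, for every state dimension $n\ge2$ and all attack budgets. Fix $n$, $\kappa$ and the number of actuators. If any of $m$ sensors may be attacked, the number is $\big(1+(\kappa-1)^{\kappa-1}/\kappa^{\kappa}\big)^{m+o(m)}$. If at most $q$ may be attacked, $(\kappa/(\kappa-1))^q$ times a fixed polynomial in $m$ suffices. The general lower bound persists, up to a factor subexponential in $m$, for banks of arbitrary nonlinear estimators. The results concern the contents of the bank; we do not design a rule for selecting from it.

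## 1 Introduction

A Cyber-Physical System (CPS) can be misled by false data injected into its sensors and actuators. Since the defender does not know where the data enter, a standard remedy is to run a filter for every possible set of locations. The cost is exponential, so it is natural to ask which of these filters can be discarded.

Kim, Guo, Zhu and Liu [1, Section 6] discard a mode if it is unobservable, or if an observable mode distrusts a larger set of locations. They describe the result as a minimal set with the detection capability of the full bank, and support this by simulation. Observability, however, says nothing about the size of the error. A filter that distrusts healthy sensors is noisier, and tests based on it can miss larger attacks. This paper determines how far mode reduction can go when accuracy is taken into account.

**Literature review.** Banks indexed by attack locations appear in [2,3,4]. For Gaussian noise and $q$ attacked sensors out of $m$, paper [5] attains the optimal worst-case time-averaged error by searching over $\binom mq$ Kalman filters. Paper [6] gives a binomial count of models for sensor, actuator and switching attacks. Papers [7,8] use only one observer per sensor. They guarantee convergence or bounded error, but no prescribed ratio to the error of the true mode. Paper [9] studies the computational hardness of noiseless reconstruction. We know of no earlier characterization of the bank size needed for a given loss of accuracy.

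The closest mathematical result lies outside control. Esmer et al. [10] show that $\kappa$-approximate exhaustive search over the subsets of an $m$-set costs $(1+(\kappa-1)^{\kappa-1}/\kappa^\kappa)^m$ up to polynomial factors, and [11] treats scalar weights. Their count is essentially the special case of our problem with one state and linear filters. Covering fault sets by random subsets is also familiar from fault-tolerant graph algorithms [12].

Our upper bound uses volume sampling [13], in the reverse iterative form of [14]. Our nonlinear lower bound combines the identity behind the van Trees inequality [15] with the fingerprint-and-container counting of Kleitman and Winston [16].

**Contributions.** For the linear Gaussian model of Section 3, we identify an explicit number $\Gamma\Psi$ that depends only on the dimensions, the attack budgets and $\kappa$.

First, a random mode set of size at most a polynomial times $\Gamma\Psi$ loses at most the factor $\kappa$. The same set works for all time-varying state matrices and process noise covariances.

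Second, we construct a time-invariant system, with two more states, on which every bank of linear estimators with this accuracy has at least $\Gamma\Psi$ members.

Third, on the same system, arbitrary nonlinear estimators save at most a factor $(m+1)^{8m^{5/6}}$. Thus medians, $\ell_1$ decoders and likelihood-based fusion cannot improve the worst-case exponent in $m$.

Lastly, for nonlinear dynamics observed by linear sensors, we give a reduction of the sensor modes that loses no more information than multiplying the sensor noise covariances by $\kappa$.

**Paper organization.** Section 2 gives an example and Section 3 formulates the problem. The mode set is designed in Section 4, and the main results are stated in Section 5. Section 6 discusses nonlinear dynamics, and Section 7 evaluates the exponents. All proofs are in Section 8.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\tilde x_k=x_k-\hat x_k$. The pseudoinverse is $J^+$, the semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean or spectral norm. For fixed $\kappa$, $f\doteq g$ means that $f/g$ and $g/f$ are bounded by a polynomial in $m$. Throughout,
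$$\rho\triangleq\frac{(\kappa-1)^{\kappa-1}}{\kappa^\kappa},\qquad \alpha\triangleq\frac{\rho}{1+\rho}.$$

## 2 Motivating example

Suppose that $m$ meters measure the frequency of one area of a power network, each with unit noise variance. Let the process noise be so large that past readings are of negligible use. If $t$ meters are healthy, the filter of the true mode averages them and has error variance about $1/t$.

Any single meter makes this system observable. The reduction in [1] therefore retains the $m$ modes that trust exactly one meter. Each has variance about $1$, a loss by the factor $t$.

To lose only a factor $2$, every set of $t$ meters must contain a retained set of about $t/2$ meters or more. Counting at $t=2m/5$ shows that about
$$\binom{m}{m/5}\Big/\binom{2m/5}{m/5}\doteq(5/4)^m$$
modes are needed. This is the count of [10].

Two questions remain. In a general system, sensors are not interchangeable, and their value depends on the dynamics and on the attacked actuators. Moreover, a single nonlinear estimator, such as a median, tolerates exponentially many location sets, so the counting argument no longer applies.

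## 3 Problem formulation

**System model.** After subtracting the effect of known inputs, consider
$$x_{k+1}=A_kx_k+Bd_{a,k}+w_k, \tag{1}$$
$$y_{i,k}=C_ix_k+d_{i,k}+v_{i,k},\qquad i=0,1,\dots,m, \tag{2}$$
where $x_k\in\mathbb R^n$ and $B=[b_1,\dots,b_s]$. The signals $d_{a,k}$ and $d_{i,k}$ are actuator and sensor attacks. Sensors may be vector-valued. Sensor $0$ collects any protected measurements, so $d_{0,k}=0$; we allow $C_0=0$.

**Assumption 3.1.** The vectors $x_0$, $w_k$, $v_{i,k}$ are mutually independent, zero-mean and Gaussian. The matrices $B$, $C_i$ and $R_i\triangleq\mathbb E[v_{i,k}v_{i,k}^T]\succ0$ do not depend on $k$.

**Attack model.** A mode is a pair $j=(\mathcal A,H)$, where $\mathcal A\subseteq[s]$ contains the attacked actuators and $H\subseteq[m]$ the healthy sensors. An attack of mode $j$ is any deterministic sequence $d$ that vanishes on actuators outside $\mathcal A$ and on sensors in $H$. Given budgets $p\le s$ and $q\le m$, the mode is *admissible* if $|\mathcal A|\le p$ and $|H|\ge m-q$. The power set of [1] corresponds to $p=s$ and $q=m$.

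**Knowledge of the defender.** The defender knows the matrices, covariances and budgets. An *estimator* is any sequence of measurable maps $\hat x_k(y_0,\dots,y_k)$, where $y_k$ stacks all outputs at time $k$. A *bank* is a finite set of estimators.

**Objective.** A *weight* is a sequence $W_k\succeq0$ with finitely many nonzero terms. The risk of an estimator under mode $j$ is
$$\mathcal R(\hat x,j)\triangleq\sup_{d\text{ of mode }j}\ \sum_k\mathbb E[\tilde x_k^TW_k\tilde x_k].$$
Let $V(j)\in[0,\infty]$ be its minimum over linear estimators. By the Gauss–Markov theorem, the minimum is attained for all weights at once by the best linear unbiased estimate of the estimable part of $x_k$. We call this estimator the *filter of mode $j$*. It is the target of unknown input and state estimation [1,17].

**Definition 3.1.** A bank is *$\kappa$-accurate* for a given weight if, for every admissible mode $j$, some member satisfies $\mathcal R(\hat x,j)\le\kappa V(j)$. A mode set is $\kappa$-accurate if the bank of its filters is.

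We seek the size of the smallest $\kappa$-accurate bank.

**Remark 3.1.** Like the stability theorem of [1], the definition concerns the member matched to the true mode. It guarantees that an accurate estimate is already available once the attack locations are identified. Equivalently, the binary logarithm of the minimal size is the number of bits about the locations that an estimator must be told in order to have risk at most $\kappa V(j)$. ∎

## 4 Mode set design

### 4.1 Preliminaries

Define the information matrices
$$J_i\triangleq C_i^TR_i^{-1}C_i,\qquad J(H)\triangleq J_0+\sum_{i\in H}J_i.$$
If the sensors in $H$ are healthy, their outputs can be compressed to
$$z_k^H\triangleq J(H)^+\!\!\sum_{i\in H\cup\{0\}}\!\!C_i^TR_i^{-1}y_{i,k}=\Pi_Hx_k+\eta_k^H. \tag{3}$$
Here $\Pi_H$ is the orthogonal projection onto the range of $J(H)$, and $\eta^H_k$ has covariance $J(H)^+$.

Since $C_i\Pi_H=C_i$ for $i\in H\cup\{0\}$, the residuals $y_{i,k}-C_iz_k^H$ equal $v_{i,k}-C_i\eta_k^H$. They are independent of $\eta_k^H$, because $v_{i,k}$ and $C_i\eta_k^H$ both have cross covariance $C_iJ(H)^+$ with it.

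The actuators will contribute the factor
$$\Gamma\triangleq\max_{0\le a\le\min\{n,p\}}\binom sa,$$
and the sensors the factor
$$\Psi=\Psi(n,m,q,\kappa)\triangleq\max\ \binom{r+q_1}{r}\,\frac{\binom{u+q_2}{\lceil u/\kappa\rceil}}{\binom{u}{\lceil u/\kappa\rceil}}. \tag{4}$$
The maximum is over nonnegative integers with $r\le n$, $q_1+q_2\le q$ and $r+q_1+u+q_2\le m$.

Formula (4) describes two groups of sensors. In the first, $q_1$ are attacked and all $r$ survivors are indispensable. In the second, $q_2$ are attacked and a fraction $1/\kappa$ of the $u$ survivors must be used.

### 4.2 Algorithm statement

**Algorithm 1** (Mode set with accuracy $\kappa$)

*Input:* $n,s,m,p,q,\kappa$.

1. Set $\mathcal K=\emptyset$. Perform lines 2–4 for $t=m-q,\dots,m$.
2. If $t\le n$, add all $t$-subsets of $[m]$ to $\mathcal K$ and go to the next $t$.
3. Set $u=t-n$. Choose an integer $\ell\in[\lceil u/\kappa\rceil,u]$ that minimizes $\mu=\binom{m}{n+\ell}/\binom u\ell$.
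4. Add to $\mathcal K$ a total of $\lceil(n+1)^2(m+1)^2\mu\rceil$ independent, uniformly random $(n+\ell)$-subsets of $[m]$.

*Output:* $\mathbb M=\{(\mathcal A,K): \mathcal A\subseteq[s],\ |\mathcal A|\le\min\{n,p\},\ K\in\mathcal K\}$.

The algorithm runs off-line and uses no system matrices. In particular, it performs no observability test and needs no preview of $A_k$.

## 5 Analysis

**Theorem 5.1.** Let Assumption 3.1 hold and $\kappa>1$. The output of Algorithm 1 satisfies
$$|\mathbb M|\le(n+1)^3(m+1)^5\,\Gamma\Psi.$$
For any given $(C_i,R_i)_{i=0}^m$, with probability at least $1/2$, it is $\kappa$-accurate simultaneously for all $B$, all sequences $A_k$, all covariances of $x_0$ and $w_k$, and all weights.

Theorem 5.1 is proven in Section 8.1. The next theorem, proven in Section 8.2, shows that it cannot be substantially improved.

**Theorem 5.2.** For all $n\ge0$, $m\ge1$, $s$, $p$, $q$ and $\kappa>1$, there is a stable time-invariant system with $n+2$ states, $s$ actuators and $m$ vulnerable scalar sensors that satisfies Assumption 3.1 and has the following property. Let the weight be $I$ at any one time $k\ge1$ and zero otherwise. Then:

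(a) every $\kappa$-accurate bank of linear estimators has at least $\Gamma\Psi$ members;

(b) every $\kappa$-accurate bank of arbitrary estimators has at least $(m+1)^{-8m^{5/6}}\,\Gamma\Psi$ members.

**Remark 5.1.** The protected sensor of this system measures the whole state, with large noise. Every mode therefore has a filter with bounded error. For $s=0$, the reduction in [1] returns a single mode, although exponentially many can be needed for a fixed $\kappa$. ∎

The maximum in (4) has simple approximations.

**Lemma 5.1.** Fix $\kappa>1$.

(a) If $q=m$, then
$$\Psi\doteq\begin{cases}(1+\rho)^m\rho^{-n},& n\le\alpha m,\\ \max_{r\le n}\binom mr,& n>\alpha m.\end{cases}$$

(b) For all $m$ and $q$, $\ \Psi\le(q+1)\,\kappa^n\big(\frac{\kappa}{\kappa-1}\big)^q$.

Let $N_{\rm lin}$ be the size of the smallest $\kappa$-accurate bank of linear estimators, maximized over weights and over systems of dimensions $(n,s,m)$ that satisfy Assumption 3.1. Define $N_{\rm all}$ in the same way for arbitrary estimators.

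**Corollary 5.1.** For $n\ge2$,
$$\frac{\Gamma\Psi}{(s+1)^2(m+1)^2}\le N_{\rm lin}\le(n+1)^3(m+1)^5\,\Gamma\Psi.$$
The same holds for $N_{\rm all}$ after multiplying the left side by $(m+1)^{-8m^{5/6}}$. For fixed $n\ge2$, $s$ and $\kappa$, both $N_{\rm lin}$ and $N_{\rm all}$ equal

(a) $(1+\rho)^{m+o(m)}$, if $q=m\to\infty$;

(b) $(\kappa/(\kappa-1))^{q+o(q)}$, if $q\to\infty$, $q=o(m)$ and $\log m=o(q)$.

The lemma and the corollary are proven in Section 8.3.

## 6 Discussion: Nonlinear dynamics

The reduction in [1] is confined to linear systems, because the linearization points are not known in advance. This obstacle disappears when the sensors are linear, as they are in the power network of [1].

**Theorem 6.1.** Keep the output model (2) and its noise assumptions, and let the state follow arbitrary, possibly switched and nonlinear, dynamics. Choose $\kappa'\in(1,\kappa)$ and an integer $n'\ge n^2(1/\kappa'-1/\kappa)^{-2}$. Run Algorithm 1 with $(n',\kappa')$ in place of $(n,\kappa)$. Then
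$$|\mathcal K|\le(n'+1)^2(m+1)^5\,\Psi(n',m,q,\kappa').$$
With probability at least $1/2$, every $H$ with $|H|\ge m-q$ contains some $K\in\mathcal K$ with $J(K)\succeq J(H)/\kappa$. For such $K$, a memoryless randomized map turns the unattacked outputs of $K\cup\{0\}$ into signals $C_ix_k+v'_{i,k}$, $i\in H\cup\{0\}$, with independent Gaussian noises of covariance $\kappa R_i$.

The proof is in Section 8.4. The theorem implies that any performance achievable from the healthy sensors with noise covariances $\kappa R_i$ is achievable from a retained subset of them. This is a statement about the information in the retained sensors, and makes no claim about a particular extended Kalman filter.

For fixed $n$ and $\kappa$, letting $\kappa'\uparrow\kappa$ slowly gives $|\mathcal K|\le(1+\rho)^{m+o(m)}$ by Lemma 5.1. Switching modes are not reduced, but one family $\mathcal K$ serves all of those that affect only the dynamics.

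## 7 Numerical illustration

The following values are computed from the formulas of Section 5.

| Loss $\kappa$ | 1.1 | 1.5 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| Base per sensor, $1+\rho$ | 1.715 | 1.385 | 1.250 | 1.148 | 1.039 |
| Base per attacked sensor, $\kappa/(\kappa-1)$ | 11 | 3 | 2 | 1.5 | 1.111 |
| Threshold $\alpha$ | 0.417 | 0.278 | 0.200 | 0.129 | 0.037 |

For example, accepting twice the mean square error replaces $\binom mq$ sensor modes by at most $2^{n+q}$ times a polynomial of fixed degree.

The savings require many sensors relative to the state dimension. If $p=s$, $q=m$ and $n\ge\max\{s,m\}/2$, then $\Gamma\Psi$ is within a polynomial factor of $2^{s+m}$. In the worst case, essentially the whole power set is then needed.

## 8 Derivations and proofs

### 8.1 Proof of Theorem 5.1

Claim A.1 summarizes the dynamics in one matrix. Claims A.2 and A.3 show that accurate sensor subsets are plentiful. Claim A.4 bounds the number of samples.

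**Claim A.1:** Suppose $V(\mathcal A,H)<\infty$. There exist $V_0\ge0$ and $\Lambda\succeq0$ such that
$$V(\mathcal A,H)=V_0+\operatorname{tr}(\Lambda J(H)^+),\qquad V(\mathcal A,K)\le V_0+\operatorname{tr}(\Lambda J(K)^+)$$
for every $K\subseteq H$ with $\Pi_K=\Pi_H$.

**PROOF.** Consider the filter of $(\mathcal A,H)$. Its weighted error $W_k^{1/2}\tilde x_k$ is linear in the attack and the noises. Since the risk is finite, this error does not depend on the attack. In particular, $W_k^{1/2}\hat x_k$ uses no sensor outside $H\cup\{0\}$.

Express the remaining outputs through (3) and the residuals. The residuals are independent of $(x_0,w,\eta^H)$, so deleting them cannot increase the risk. Hence $V(\mathcal A,H)$ is attained by some $\hat x_k=\sum_{l\le k}F_{kl}z_l^H$.

Let $V_0$ be the contribution of $(x_0,w)$ to its risk, and let $\Lambda=\sum_k\sum_{l\le k}F_{kl}^TW_kF_{kl}$. This gives the equality. Replacing $z^H$ by $z^K$ only replaces $\eta^H$ by $\eta^K$, which gives the inequality. ∎

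The next claim adapts reverse iterative volume sampling [14] to vector-valued and protected sensors.

**Claim A.2:** Let $|H|=n+u$ and $0\le\ell\le u$. There is a random $K\subseteq H$ with $|K|=n+\ell$ and $\Pi_K=\Pi_H$ such that
$$\mathbb E[J(K)^+]\preceq\frac{u+1}{\ell+1}J(H)^+,\qquad P(K=K_0)\le\binom u\ell^{-1}\ \text{ for every }K_0.$$

**PROOF.** Work in the range of $J(H)$, whose dimension is at most $n$. Start from $K=H$ and delete one sensor at a time.

Suppose that $|K|=n+h$ with $h\ge1$, and that $J(K)$ is invertible. Put $G_i=J(K)^{-1/2}J_iJ(K)^{-1/2}$. Then $\sum_{i\in K}G_i\preceq I$, so
$$Z\triangleq\sum_{i\in K}(1-\|G_i\|)\ge n+h-\sum_{i\in K}\operatorname{tr}G_i\ge h.$$
Delete $i$ with probability $(1-\|G_i\|)/Z\le1/h$.

Only sensors with $\|G_i\|<1$ can be deleted, so invertibility is preserved. For these sensors, $(I-G_i)^{-1}\preceq I+G_i/(1-\|G_i\|)$. Averaging gives
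$$\mathbb E[J(K\setminus\{i\})^{-1}\mid K]\preceq\Big(1+\frac1Z\Big)J(K)^{-1}\preceq\frac{h+1}{h}J(K)^{-1}.$$
Multiplying over $h=u,\dots,\ell+1$ proves the first bound. A given final set arises from $(u-\ell)!$ deletion orders, each of probability at most $\ell!/u!$. This proves the second. ∎

Call $K\subseteq H$ *good* for $(H,\Lambda)$ if $\Pi_K=\Pi_H$ and
$$\operatorname{tr}\big(\Lambda(J(K)^+-\kappa J(H)^+)\big)\le0. \tag{5}$$

**Claim A.3:** If $|H|=n+u$, $\Lambda\succeq0$ and $u/\kappa\le\ell\le u$, then at least $\binom u\ell/(\ell+1)$ subsets of size $n+\ell$ are good.

**PROOF.** Draw $K$ as in Claim A.2. Let $\tau=\operatorname{tr}(\Lambda J(H)^+)$ and $X=\operatorname{tr}(\Lambda J(K)^+)-\tau$. Since $J(K)\preceq J(H)$ and the ranges agree, $X\ge0$. Moreover,
$$\mathbb E X\le\frac{u-\ell}{\ell+1}\tau\le\frac{\ell}{\ell+1}(\kappa-1)\tau.$$
By Markov's inequality, $X\le(\kappa-1)\tau$ with probability at least $1/(\ell+1)$. This also holds for $\tau=0$, when $X=0$ almost surely. Each set has probability at most $\binom u\ell^{-1}$, and the count follows. ∎

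**Claim A.4:** In line 3 of Algorithm 1, $\mu\le m(m+1)\Psi$.

**PROOF.** Let $q'=m-t\le q$ and $\ell_0=\lceil u/\kappa\rceil$. For $\ell_0\le\ell\le u$ and $0\le i\le m-n-\ell$, define
$$f(i,\ell)=\binom{n+i}{n}\binom{m-n-i}{\ell}\Big/\binom u\ell.$$
Vandermonde's identity gives
$$\sum_i f(i,\ell)=\binom{m+1}{n+\ell+1}\Big/\binom u\ell\ \ge\ \binom{m}{n+\ell}\Big/\binom u\ell\ \ge\ \mu.$$
It therefore suffices to find one $\ell$ with $\max_if(i,\ell)\le m\Psi$.

By (4), $f(i,\ell_0)\le\Psi$ for $i\le q'$, and $f(q',\ell)=\binom{n+q'}{n}\le\Psi$ for every $\ell$. Take the least $\ell\ge\ell_0$ for which $f(\cdot,\ell)$ has a maximizer $i^*\le q'$. It exists, because for $\ell=u$ the whole range of $i$ is $[0,q']$. If $\ell=\ell_0$, we are done.

Otherwise, $f(\cdot,\ell-1)$ is log-concave and all its maximizers exceed $q'$, so it is nondecreasing on $[0,q']$. Thus
$$f(i^*,\ell)=\frac{m-n-i^*-\ell+1}{u-\ell+1}\,f(i^*,\ell-1)\le m\,f(q',\ell-1)\le m\Psi.\qquad∎$$

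We now bound the size. Line 2 adds $\binom mt\le\Psi$ sets, as is seen by taking $r=t$, $q_1=m-t$ and $u=q_2=0$ in (4). By Claim A.4, line 4 adds at most $(n+1)^2(m+1)^4\Psi$ sets. Hence
$$|\mathcal K|\le(n+1)^2(m+1)^5\Psi. \tag{6}$$
There are at most $(n+1)\Gamma$ actuator sets, which gives the stated bound on $|\mathbb M|$.

Next we show that, with probability at least $1/2$, $\mathcal K$ contains a good set for every $H$ with $|H|\ge m-q$ and every $\Lambda\succeq0$. If $|H|\le n$, then $H$ itself is in $\mathcal K$. Otherwise, by Claim A.3, each sample drawn for $t=|H|$ is good with probability at least $1/((m+1)\mu)$. All samples fail with probability at most $e^{-(n+1)^2(m+1)}$.

For fixed $H$, condition (5) cuts a set of at most $2^m$ points by a homogeneous halfspace in dimension $D=n(n+1)/2$. Such halfspaces have VC dimension $D$. By Sauer's lemma [18], they cut at most $(N+1)^D$ different subsets from $N$ points. As $H$ and $\Lambda$ vary, there are therefore at most
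$$2^m\,2^{(m+1)D}\le\tfrac12\,2^{(n+1)^2(m+1)}$$
distinct families of good sets. A union bound gives failure probability at most $1/2$.

Finally, let $j=(\mathcal A,H)$ be admissible with $V(j)<\infty$. Take $\Lambda$ from Claim A.1 and a good $K\in\mathcal K$. Let $\mathcal A'\subseteq\mathcal A$ index a basis of $\operatorname{span}\{b_i:i\in\mathcal A\}$. Then $(\mathcal A',K)\in\mathbb M$, and every attack of mode $j$ has the same effect as some attack of mode $(\mathcal A',K)$. The risk of its filter under $j$ is at most
$$V(\mathcal A',K)=V(\mathcal A,K)\le V_0+\kappa\operatorname{tr}(\Lambda J(H)^+)\le\kappa V(j).\qquad∎$$

### 8.2 Proof of Theorem 5.2

#### 8.2.1 Construction

Take $a$ attaining $\Gamma$ and any $(r,q_1,u,q_2)$ feasible in (4). Put $M=u+q_2$ and $\ell=\lceil u/\kappa\rceil$, and let $L$ be a large constant.

The state is $x=(\xi,\zeta,\theta)\in\mathbb R^n\times\mathbb R\times\mathbb R$. We set $A_k=0$ and give $x_0$ and $w_k$ the covariance $\operatorname{diag}(L^2I_n,L^{-2},L^2)$. The actuators and sensors are as follows.

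- Actuator $i$ has column $b_i=\big((1,i,\dots,i^{a-1},0,\dots,0),\ L^{-2}i^a,\ 0\big)$.
- Group 1 has $r+q_1$ sensors. The $i$th measures $\sum_{h=1}^ri^{h-1}\xi_h$ with noise variance $L^{-2}$.
- Group 2 has $M$ sensors. Each measures $\theta$ with noise variance $1$.
- Any remaining vulnerable sensors have $C_i=0$ and $R_i=1$.
- The protected sensor has a coarse part, which measures $x$ with noise covariance $L^2I$, and an independent fine part, which measures $\xi_{r+1},\dots,\xi_n$ with noise covariance $L^{-2}I$.

If $u=0$, the last factor in (4) equals $1$. In that case we take $q_2=0$, give $\theta$ the variance $L^{-2}$, and read $1/u$ as $0$.

Call a mode *hard* if it attacks exactly $a$ actuators, $q_1$ sensors of group 1, $q_2$ sensors of group 2, and nothing else. Hard modes are admissible, and their number is
$$\Gamma\binom{r+q_1}{r}\binom M{q_2}. \tag{7}$$

We will bound how many of them one estimator can serve. Since $A_k=0$, outputs before time $k$ are independent of $(x_k,y_k)$. We omit time indices below, so $x=Bd_a+w$.

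#### 8.2.2 Actuators and group 1

**Claim B.1:** There is a constant $c$, independent of $L\ge1$, such that $V(j)\le1/u+cL^{-2}$ for every hard mode $j$.

**PROOF.** The $r$ healthy sensors of group 1 form an invertible Vandermonde system. With the fine protected measurements, they give a linear estimate $\hat\xi$ with mean square error $O(L^{-2})$, whatever the attack. Estimate $\theta$ by the mean of the $u$ healthy sensors of group 2, or by $0$ if $u=0$.

The $\xi$-components of the $a$ attacked columns are linearly independent. Hence there is a vector $\gamma$, independent of $L$, such that the functional $\zeta-L^{-2}\gamma^T\xi$ vanishes on those columns. The estimate $\hat\zeta=L^{-2}\gamma^T\hat\xi$ has error
$$w^\zeta-L^{-2}\gamma^Tw^\xi+L^{-2}\gamma^T(\xi-\hat\xi),$$
whose mean square is $O(L^{-2})$. ∎

**Claim B.2:** If two hard modes $j,j'$ differ in their actuators or in group 1, then every estimator has risk at least $L^2/10$ under one of them.

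**PROOF.** Let $\omega$ be the standard Gaussian vector obtained by normalizing $x_0$ and all noises up to time $k$. We find attacks $d,d'$ of modes $j,j'$ and a shift $\sigma$ with $\|\sigma\|\le\sqrt2$. They are chosen so that $(d,\omega)$ and $(d',\omega+\sigma)$ give identical outputs and states at distance $L$.

Suppose first that the actuator sets differ. Their union has at least $a+1$ columns, which span the coordinates $(\xi_1,\dots,\xi_a,\zeta)$. Choose actuator attacks with $B(d_a'-d_a)=Le_\zeta$, where $e_\zeta$ is the unit vector of the coordinate $\zeta$. Shift the coarse sensor noise by $-Le_\zeta$. No other sensor sees $\zeta$, and $\|\sigma\|=1$.

Suppose instead that the modes differ in group 1. Fewer than $r$ sensors of that group are healthy in both. Hence some unit vector $z$ in the coordinates $\xi_1,\dots,\xi_r$ is invisible to all of those sensors. Every other sensor $i$ of the group is attacked in at least one mode, so we can arrange $d_i-d_i'=LC_iz$. Shift $w$ by $Lz$ and the coarse sensor noise by $-Lz$. Then $\|\sigma\|=\sqrt2$.

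In both cases, the two squared errors sum to at least $L^2/2$ for every $\omega$. Let $\varphi$ be the density of $\omega$ and $\Phi$ the standard normal distribution function. The two risks sum to at least
$$\frac{L^2}{2}\int\min\{\varphi(\omega),\varphi(\omega+\sigma)\}\,d\omega=L^2\Phi(-\|\sigma\|/2)>\frac{L^2}{5}.\qquad∎$$

Put $\bar V=\kappa(1/u+cL^{-2})$. Say that an estimator *serves* a hard mode if its risk there is at most $\bar V$. By Claim B.1, a $\kappa$-accurate bank serves every hard mode.

Fix $L$ so large that $\bar V<L^2/10$ and, if $u\ge1$,
$$1/\bar V-2L^{-2}>\ell-1. \tag{8}$$
This is possible because $1/\bar V\to u/\kappa>\ell-1$.

By Claim B.2, the modes served by one estimator differ only in group 2. If $u=0$, each estimator serves at most one hard mode, and (7) gives the required count. From now on let $u\ge1$. Note that $1/\bar V\le M$.

#### 8.2.3 Group 2

Fix an estimator. Identify group 2 with $[M]$, and let $\mathcal F$ be the family of attacked sets $S\subseteq[M]$ in the hard modes that the estimator serves. Assume $\mathcal F\neq\emptyset$.

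Let $\nu$ be the noise in the coarse measurement of $\theta$, and define
$$e=\hat\theta-\theta,\qquad g=\sum_{i=1}^Mv_i+L^{-2}(\nu-\theta).$$
The Gaussian variable $g$ is uncorrelated with each $\theta+v_i$, with $\theta+\nu$ and with all other outputs. Under any deterministic attack it is therefore independent of the outputs. Consequently, whenever $\mathbb E e^2<\infty$,
$$\mathbb E[eg]=-\mathbb E[\theta g]=1. \tag{9}$$
The last term of $g$ has variance $2L^{-2}$.

**Claim B.3:** If the estimator is linear, then $|\mathcal F|\le\binom{M-\ell}{q_2}$.

**PROOF.** Let $U$ be the union of the members of $\mathcal F$. Finite risk forces $\hat\theta$ to have zero coefficients on the sensors in $U$. Under the zero attack, (9) and the Cauchy–Schwarz inequality give
$$1=\mathbb E\Big[e\Big(g-\sum_{i\in U}v_i\Big)\Big]\le\sqrt{\bar V\,(M-|U|+2L^{-2})}.$$
By (8), $|U|\le M-\ell$. ∎

A nonlinear estimator need not ignore the sensors whose failure it tolerates. We show that it nearly ignores them once a small part of the attack is in place.

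**Claim B.4:** For any estimator, $|\mathcal F|\le(M+1)^{8M^{5/6}}\binom{M-\ell}{q_2}$.

**PROOF.** We use $M-\ell\ge q_2$ and the inequality
$$\binom{N+1}{q_2}\le(M+1)\binom N{q_2}\qquad(N\ge q_2). \tag{10}$$
If $\ell-1<M^{5/6}$, the claim follows from $|\mathcal F|\le\binom M{q_2}$ and (10). Otherwise, (8) gives $\bar V<M^{-5/6}$. Put $\lambda=M^{-1/12}$ and $\varepsilon=\lambda^3/M$.

Let $\mathcal F^{\downarrow}$ consist of all subsets of members of $\mathcal F$. For $T\in\mathcal F^\downarrow$, consider the attack that adds $\lambda$ to the sensors in $T$ at time $k$ and does nothing else. Write $\mathbb E_T$ for expectation under this attack, and let $\beta(T)=\mathbb E_T[e]$ be the bias. The attack belongs to a served mode, so
$$\mathbb E_T[e^2]\le\bar V,\qquad|\beta(T)|\le\sqrt{\bar V}.$$
Define
$$U(T)=\{i\notin T:\ T\cup\{i\}\in\mathcal F^\downarrow,\ \beta(T\cup\{i\})-\beta(T)\le\varepsilon\}.$$

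*Step 1: each $S\in\mathcal F$ lies in $T\cup U(T)$ for a small $T$.* Choose $T\subseteq S$ to maximize $\beta(T)-\varepsilon|T|$. Comparison with $T\cup\{i\}$ gives $S\setminus T\subseteq U(T)$. Comparison with $\emptyset$ gives
$$|T|\le2\sqrt{\bar V}/\varepsilon\le2M^{5/6}. \tag{11}$$

*Step 2: $U(T)$ omits almost $\ell$ sensors.* Let
$$\psi_i=\frac{\exp(\lambda v_i-\lambda^2/2)-1}{\lambda}.$$
Attacking one more sensor $i$ has the same effect on $e$ as shifting $v_i$ by $\lambda$. The Gaussian change of measure therefore gives, for $i\in U(T)$,
$$\mathbb E_T[e\psi_i]=\frac{\beta(T\cup\{i\})-\beta(T)}{\lambda}\le\frac{\lambda^2}{M}.$$
Let $g'=g-\sum_{i\in U(T)}\psi_i$. By (9), $\mathbb E_T[eg']\ge1-\lambda^2\ge0$.

We have $\mathbb E\psi_i=0$ and $\mathbb E[v_i\psi_i]=1$. Since $\lambda\le1$,
$$\mathbb E(v_i-\psi_i)^2=\frac{\exp(\lambda^2)-1}{\lambda^2}-1\le\lambda^2.$$
The variable $g'$ is a sum of independent zero-mean terms: $v_i$ for $i\notin U(T)$, $v_i-\psi_i$ for $i\in U(T)$, and $L^{-2}(\nu-\theta)$. The Cauchy–Schwarz inequality yields
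$$(1-\lambda^2)^2\le\bar V\,\big(M-|U(T)|+M\lambda^2+2L^{-2}\big).$$
Using $(1-\lambda^2)^2\ge1-2\lambda^2$, $1/\bar V\le M$ and (8), we obtain
$$M-|U(T)|>\ell-1-3M\lambda^2=\ell-1-3M^{5/6}. \tag{12}$$

*Step 3: counting.* At most $(M+1)^{2M^{5/6}}$ sets $T$ satisfy (11). For each of them, (11) and (12) give $|T\cup U(T)|\le M-\ell+6M^{5/6}$. By (10), such a set has at most $(M+1)^{6M^{5/6}}\binom{M-\ell}{q_2}$ subsets of size $q_2$. Multiplying the two bounds proves the claim. ∎

Divide (7) by the bound of Claim B.3, and use $\binom M{q_2}/\binom{M-\ell}{q_2}=\binom M\ell/\binom u\ell$. A $\kappa$-accurate linear bank then has at least
$$\Gamma\binom{r+q_1}{r}\binom M\ell\Big/\binom u\ell \tag{13}$$
members. By Claim B.4, an arbitrary $\kappa$-accurate bank has at least $(M+1)^{-8M^{5/6}}$ times (13). Choosing a maximizer in (4) and using $M\le m$ completes the proof. ∎

### 8.3 Proofs of Lemma 5.1 and Corollary 5.1

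**Proof of Lemma 5.1.** (a) Write $\ell=\lceil u/\kappa\rceil$. For integers $u,N\le m$, Stirling's formula gives
$$\binom u\ell\doteq\rho^{-\ell},\qquad\binom Nh\rho^h\doteq(1+\rho)^N\ \text{ if } 0\le h\le N,\ |h-\alpha N|\le1. \tag{14}$$
Since $\binom{r+q_1}r\binom{u+q_2}\ell\le\binom m{r+\ell}$, each term in (4) is at most a polynomial times $\binom m{r+\ell}\rho^\ell$.

Let $n\le\alpha m$. Because $\rho<1$, the last quantity is at most $(1+\rho)^m\rho^{-n}$. For the reverse bound, take
$$r=n,\quad r+q_1=\lfloor n/\alpha\rfloor,\quad M=m-r-q_1,\quad \ell=\lfloor\alpha M\rfloor,\quad u=\lfloor\kappa\ell\rfloor.$$
Then $\lceil u/\kappa\rceil=\ell$, and $q_2=M-u\ge0$ because $\kappa\alpha\le\kappa\rho\le1$. Applying (14) to both groups gives $(1+\rho)^m\rho^{-n}$ up to a polynomial factor.

Let $n>\alpha m$. The sequence $\binom mh\rho^h$ decreases for $h\ge\alpha m$. If $r+\ell>n$, it follows that
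$$\binom m{r+\ell}\rho^\ell\le\binom m{r+\ell}\rho^{r+\ell-n}\le\binom mn.$$
If $r+\ell\le n$, the upper bound is immediate. The choice $u=q_2=0$, $q_1=m-r$ gives the reverse bound.

(b) The binomial theorem gives $\binom{r+q_1}r\le\kappa^r(\kappa/(\kappa-1))^{q_1}$. The other factor in (4) equals
$$\prod_{h=1}^{q_2}\frac{u+h}{u-\ell+h}. \tag{15}$$
It is $1$ if $u=0$. If $u\ge1$, use $u-\ell+h\ge(1-1/\kappa)(u+h-1)$. The product then telescopes and is at most $(q_2+1)(\kappa/(\kappa-1))^{q_2}$. ∎

**Proof of Corollary 5.1.** Decreasing $n$ by one decreases $\Gamma$ by a factor of at most $s+1$, and $\Psi$ by a factor of at most $m+1$. The general bounds follow from Theorem 5.1 and from Theorem 5.2 applied with $n-2$. Lemma 5.1 then gives (a) and the upper bound in (b).

For the lower bound in (b), use the construction of Section 8.2 with $r=q_1=0$, $q_2=q$ and $M=\min\{m,\lfloor q^{11/10}\rfloor\}$. Then $q/u\to0$, and (15) is at least
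$$(1-1/\kappa+q/u)^{-q}=(\kappa/(\kappa-1))^{q-o(q)}.$$
The loss $(M+1)^{8M^{5/6}}$ for nonlinear estimators is $e^{o(q)}$, since $M^{5/6}\le q^{11/12}$. ∎

### 8.4 Proof of Theorem 6.1

The size bound is (6). If $|H|\le n'$, then $H\in\mathcal K$. Otherwise let $|H|=n'+u$, and let $\ell\ge u/\kappa'$ be the value chosen in line 3.

On the range of $J(H)$, put $G_i=J(H)^{-1/2}J_iJ(H)^{-1/2}$, so that $\sum_{i\in H\cup\{0\}}G_i=I$. Let $H_1\subseteq H$ contain the $n'$ sensors with the largest $\operatorname{tr}G_i$, and let $H_2=H\setminus H_1$. For $i\in H_2$ we have $\operatorname{tr}G_i\le n/n'$. Hence, in the Frobenius norm, $\sum_{i\in H_2}\|G_i\|_F^2\le n^2/n'$.

Let $K_2$ be a uniformly random $\ell$-subset of $H_2$. Its membership indicators have variances at most $1/4$ and nonpositive covariances, while $\operatorname{tr}(G_iG_h)\ge0$. Therefore
$$\mathbb E\Big\|\sum_{i\in K_2}G_i-\frac\ell u\sum_{i\in H_2}G_i\Big\|_F^2\le\frac{n^2}{4n'}.$$
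With probability at least $3/4$, this norm is at most $n/\sqrt{n'}$. In that event, $K=H_1\cup K_2$ satisfies
$$\sum_{i\in K\cup\{0\}}G_i\succeq\Big(\frac\ell u-\frac n{\sqrt{n'}}\Big)I\succeq\frac1\kappa I.$$

Since $\ell\ge1$, at least $\frac34\binom u\ell\ge\binom u\ell/(\ell+1)$ subsets of size $n'+\ell$ satisfy $J(K)\succeq J(H)/\kappa$. The sampling bound of Section 8.1 and a union bound over $H$ prove the probability statement.

For such $K$, we have $\Pi_K=\Pi_H$ and $J(K)^+\preceq\kappa J(H)^+$. Add to $z_k^K$ independent Gaussian noise of covariance $\kappa J(H)^+-J(K)^+$, and call the result $z_k'$. Draw an independent copy $(\delta_{i,k})_i$ of the residuals of Section 4.1, and output $C_iz_k'+\sqrt\kappa\,\delta_{i,k}$. By the decomposition following (3), these signals equal $C_ix_k$ plus noises jointly distributed as $(\sqrt\kappa\,v_{i,k})_i$. ∎

## 9 Conclusion

For linear Gaussian systems under Assumption 3.1 and fixed attack locations, we determined up to a polynomial factor the worst-case number of modes needed to stay within a factor $\kappa$ of the true mode's error. Random sensor subsets attain this number without knowledge of the dynamics. Arbitrary nonlinear estimators reduce it by at most a factor subexponential in $m$.

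We have not determined the true size of that subexponential factor. The upper bound does not cover time-varying input and output matrices, which [1] allows, and we have not analyzed the on-line selection of a member of the bank.
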